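# One Common Mutant: A Short Proof of Post-deployment Patch Robustness Certification via Stable Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier does not know whether its input carries an adversarial patch. MRCert, a masking-based defender of Zhou et al., can certify its output in either situation. Its soundness proof has one lemma for each type of input and follows the recovery function through eight branches. We prove the same theorem, for the same defender, in one paragraph with no case distinction. The certificate supplies one set of masks and the recovery function chooses another. Applying both sets gives an image whose label equals both the certified label and the returned label. The argument also yields round-trip certification and an extension to $N$ patches, whose proof had been left open.

## 1 Introduction

An adversarial patch [Brown et al., 2017] overwrites a bounded region of an image in order to change its predicted label. Certified recovery guarantees that, on certain images, no such patch changes the defender's output. Masking-based defenders [Xiang et al., 2022; 2024] obtain this guarantee by classifying partly erased copies of the image.

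Their certificates are designed for clean images. Zhou et al. [2026] recently introduced MRCert, whose certificate can also hold on an image that has already been attacked. Their main result, Theorem 1 of that paper, says that the recovered label is constant on all patched neighbors of a certified input.

However, their proof asks which certificate condition holds, whether the certificate's mask covers the new patch, and at which case the recovery function stops. We show that none of these questions needs an answer. Apart from its fallback, the recovery function applies a single test to several masked images. Any two of them that pass the test have the same label, because their masks can be applied together. This use of combined masks goes back to PatchCleanser [Xiang et al., 2022]; see §6.

This paper makes two contributions. (1) It gives a case-free proof of MRCert's certification theorem and derives the round-trip theorem from it. (2) It shows that the same argument covers any order of the recovery tests and any number of patches.

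## 2 Preliminaries

Our notation follows Zhou et al. [2026].

- $x,\hat x,z$: samples in $\mathbb R^{w\times h}$
- $f$: an arbitrary classifier
- $g$: the label recovery function
- $c_r,\ c_r^2$: the certificate and the round-trip certificate
- $\odot$: the entrywise product
- $J,\ O$: the all-ones and all-zeros matrices

### 2.1 Patch Attacks and Certified Recovery

Fix a nonempty set $\mathbb P\subseteq\{0,1\}^{w\times h}$ of **patch regions**. The set $\mathbb A_{\mathbb P}(z)$ of **patched neighbors** of $z$ consists of the samples that agree with $z$ outside the support of some $P\in\mathbb P$. It contains $z$ itself. A certificate $c_r$ is sound for $g$ if $g$ is constant on $\mathbb A_{\mathbb P}(\hat x)$ whenever $c_r(\hat x)$ holds.

### 2.2 Post-deployment Robustness Certificate

Being a patched neighbor is a symmetric relation. So if the input $\hat x$ is a patched neighbor of an unknown benign sample $x$, a sound certificate at $\hat x$ gives $g(\hat x)=g(x)$. A benign sample is **round-trip certified** if it and all its patched neighbors are certified. Both ideas are due to Yatsura et al. [2023].

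### 2.3 Masking-Based Certified Recovery

Fix a **covering mask set** $\mathbb M\subseteq\{0,1\}^{w\times h}$: each $P\in\mathbb P$ has a mask $M\in\mathbb M$ with $P\odot M=O$. Such a mask erases every pixel that the patch can change, so

$$
z'\in\mathbb A_{\mathbb P}(z)\ \Longrightarrow\ z'\odot M=z\odot M\ \text{ for some } M\in\mathbb M. \tag{1}
$$

A $k$th-order **mutant** of $z$ is a sample $z\odot M_1\odot\cdots\odot M_k$ with $M_i\in\mathbb M$, repetitions allowed. We call $z$ **$k$-stable** if $f$ gives all its $k$th-order mutants the label $f(z)$.

Let $\mathbb M^k$ be the set of products of at most $k$ masks, including the empty product $J$. Repeating a mask has no effect. Hence $z$ is $k$-stable exactly when

$$
f(z\odot U)=f(z)\quad\text{for all } U\in\mathbb M^k .
$$

With this abbreviation, MRCert's recovery function is

$$
g(z)=\begin{cases}
f(z) & \text{if } z \text{ is 2-stable} & ①\\
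f(z\odot M_1) & \text{else if some } z\odot M_1 \text{ is 2-stable} & ②\\
f(z\odot M_1\odot M_2) & \text{else if some } z\odot M_1\odot M_2 \text{ with } M_1\ne M_2 \text{ is 2-stable} & ③\\
f(z) & \text{otherwise.} & ④
\end{cases}
$$

If several masks qualify, any choice is allowed. The certificates use three further conditions:

- ⑤ $z$ is 3-stable;
- ⑥ $z\odot M_1$ is 3-stable for some $M_1\in\mathbb M$;
- ⑦ $z$ is 4-stable.

As in the statements of Theorems 1 and 2 of Zhou et al., $c_r(z)$ means "⑤ or ⑥", and $c_r^2(z)$ means ⑦. Their Figure 3 displays a narrower $c_r$, which we treat in Appendix B.

## 3 Motivation and Challenges

*The existing proof.* Zhou et al. prove soundness separately under ⑤ and under ⑥. The first lemma has two branches. The second has two branches for the input and four for its neighbor. We know of no other proof of their theorem.

*The difficulty.* The attacker can influence where $g$ stops and which masks it selects. Those masks need not cover any patch, so the returned label may come from an image that still contains adversarial pixels. Even stopping at ① does not make an input behave like a clean one.

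**Property 1** (Case ① does not identify clean behavior). *There are $f,\mathbb P,\mathbb M$, a sample $x$ satisfying ⑦, and a neighbor $x'\in\mathbb A_{\mathbb P}(x)$ that satisfies ① and ⑥ but not ⑤.*

*Idea of proof.* Let the patch affect $f$ only after three other pixels have been erased. Appendix A gives the example.

We therefore look for an argument that works for whichever masks $g$ selects.

## 4 Methodology

### 4.1 Overview of the Proof

The distinction between input types disappears once "no mask" is written as $J$. Cases ①–③ together search $\mathbb M^2$ for a product $B$ that makes $z\odot B$ 2-stable. Conditions ⑤ and ⑥ together say that $\hat x\odot A$ is 3-stable for some $A\in\mathbb M^1$.

### 4.2 Post-deployment Certification and Round-trip Certification

The certified sample $\hat x\odot A$ tolerates three more masks. We spend one on the new patch and the other two on the product $B$ that $g$ selects for the neighbor $\hat x'$. The selected sample $\hat x'\odot B$ tolerates two more masks. We spend them on $A$ and on the new patch. Both routes end at the same image:

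$$
(\hat x\odot A)\odot(M\odot B)\;=\;(\hat x'\odot B)\odot(A\odot M),
$$

where $M$ covers the patch. This common mutant carries both labels. The fallback ④ is never reached, because $A\odot M$ is itself a valid choice of $B$.

**Theorem 1** (Certification of samples; Zhou et al., Theorem 1). *Let $\hat x$ be any sample for which $c_r(\hat x)$ holds. Then $g(\hat x')=g(\hat x)$ for every $\hat x'\in\mathbb A_{\mathbb P}(\hat x)$.*

If a sample tolerates a fourth mask, that mask can erase a patch and leave a 3-stable sample behind.

**Theorem 2** (Round-trip certification; Zhou et al., Theorem 2). *Suppose $c_r^2(x)$ holds. Then $c_r(x)$ holds, and every $x'\in\mathbb A_{\mathbb P}(x)$ satisfies $c_r(x')$ and $g(x')=g(x)$.*

Appendix A contains the complete proofs, which use only §2. Appendix C treats $N$ patches.

## 5 Evaluation

The defender is unchanged, so we compare proofs and report no experiments.

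**RQ1: What does the new proof remove?**

| Proof of Theorem 1 | Zhou et al. | This paper |
|---|---|---|
| Auxiliary lemmas | 2 | 0 |
| Terminal branches | 8 | 1 |
| Separates ⑤ from ⑥ | yes | no |
| Separates $\hat x$ from $\hat x'$ | yes | no |
| Separates ①, ② and ③ | yes | no |
| Splits on the position of the patch | yes | no |

**RQ2: Is any strength lost?**

No. The hypotheses and conclusions are those of the original theorems, and nothing is assumed about $f$. The proof also covers every choice of qualifying masks in ② and ③, a point the original proof leaves implicit.

## 6 Related Work

Certified patch defenses began with interval bounds [Chiang et al., 2020] and derandomized smoothing [Levine and Feizi, 2020]. PatchCleanser [Xiang et al., 2022] introduced double masking, and PatchCURE [Xiang et al., 2024] reduced its cost. The defender studied here, Theorems 1 and 2, and the proposal for $N$ patches are all due to Zhou et al. [2026].

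The closest earlier argument is PatchCleanser's. Its Lemma 2 excludes a wrong label by adding the patch-covering mask to a candidate mask. Its Appendix B compares two masks by applying both. Our key step is this idea, applied to products of masks. PatchCleanser's theorem concerns a different algorithm and clean inputs, and its proof uses three claims and one lemma for each of three exits. CertVLA [Lu et al., 2026] uses the same step for continuous outputs.

A parallel idea occurs in differential privacy, where two large subsets of a dataset that are stable under deletions are compared through their intersection [Kohli and Laskowski, 2023; Linder et al., 2025]. We borrow the word "stable" from that literature. What we add is the observation that one such comparison replaces MRCert's entire case analysis.

## 7 Conclusion

MRCert is sound because the sample that witnesses its certificate and the sample that supplies its output have a common mutant within the stability range of both. Neither the type of the input nor the path taken by the recovery function enters the proof.

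---

# Supplementary Document

## A Formal Proof

**Property 1.** *There are $f,\mathbb P,\mathbb M$, a sample $x$ satisfying ⑦, and a neighbor $x'\in\mathbb A_{\mathbb P}(x)$ that satisfies ① and ⑥ but not ⑤.*

*Proof.* Take four-pixel images, with all single-pixel patches and masks. Let $f$ equal $1$ at $(2,0,0,0)$ and $0$ elsewhere. Put $x=(1,1,1,1)$ and $x'=(2,1,1,1)$. Every mutant of $x$ has label $0$. So $x$ satisfies ⑦, and erasing the first pixel of $x'$ witnesses ⑥. Three masks can turn $x'$ into $(2,0,0,0)$, but two cannot. Thus $x'$ is 2-stable and not 3-stable. ∎

The theorems do not depend on this example.

**Theorem 1.** *Let $\hat x$ be any sample for which $c_r(\hat x)$ holds. Then $g(\hat x')=g(\hat x)$ for every $\hat x'\in\mathbb A_{\mathbb P}(\hat x)$.*

*Proof.* Choose $A\in\mathbb M^1$ such that $\hat x\odot A$ is 3-stable, and put $y=f(\hat x\odot A)$. Let $z\in\mathbb A_{\mathbb P}(\hat x)$. By (1), there is a mask $M$ with $z\odot M=\hat x\odot M$. Put $C=A\odot M\in\mathbb M^2$. By 3-stability,

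$$
f(z\odot C\odot U)=f\big((\hat x\odot A)\odot(M\odot U)\big)=y\qquad\text{for all }U\in\mathbb M^2. \tag{2}
$$

In particular, $z\odot C$ is 2-stable. Cases ①–③ search all of $\mathbb M^2$, so $g(z)=f(z\odot B)$ for some $B\in\mathbb M^2$ such that $z\odot B$ is 2-stable. This stability, followed by (2) with $U=B$, gives

$$
g(z)=f(z\odot B)=f(z\odot B\odot C)=y.
$$

This holds for every $z\in\mathbb A_{\mathbb P}(\hat x)$, including $z=\hat x$. ∎

**Theorem 2.** *Suppose $c_r^2(x)$ holds. Then $c_r(x)$ holds, and every $x'\in\mathbb A_{\mathbb P}(x)$ satisfies $c_r(x')$ and $g(x')=g(x)$.*

*Proof.* Since $x$ is 4-stable, $x\odot A$ is 3-stable for every $A\in\mathbb M^1$. Taking $A=J$ gives $c_r(x)$, so $g(x')=g(x)$ by Theorem 1. Taking for $A$ a mask with $x'\odot A=x\odot A$, as provided by (1), gives $c_r(x')$. ∎

## B Two Subtleties in the Design of MRCert

*The ordering of the cases.* Let $B,C\in\mathbb M^2$, and suppose that $z\odot B$ and $z\odot C$ are both 2-stable. Then

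$$
f(z\odot B)=f(z\odot B\odot C)=f(z\odot C).
$$

So permuting ①–③, with each case keeping its test and its output, leaves $g$ unchanged on every input. The supplement of Zhou et al. argues that exchanging ② and ③ would force certification to use four masks in place of three. For the guarantee on labels in Theorem 1, three still suffice. The order affects only the running time and the case at which $g$ stops.

*The two readings of the certificate.* Figure 3 of Zhou et al. checks ⑤ only when $g$ stops at ①, and ⑥ only when $g$ stops at ②. This narrower certificate implies "⑤ or ⑥", so Theorem 1 holds for it too.

Theorem 2, however, needs the disjunction given in their Theorem 1. In Property 1, $x$ satisfies ⑦, yet $x'$ stops at ① and fails ⑤. To keep the round-trip guarantee, an implementation should also try ⑥ after ①.

The same example contradicts a step in the proof of their Lemma 2, which infers 4-stability from ① and ⑥. That lemma is nevertheless true, being a special case of Theorem 1.

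## C Extension to $N$ Patches

Zhou et al. sketch a defender for $N$ patches and leave its proof to future work. Its recovery function $g_N(z)$ searches $\mathbb M^N$, shortest products first, for a $B$ such that $z\odot B$ is $N$-stable. It then returns $f(z\odot B)$. If there is no such $B$, we allow any output.

Write $\mathbb A^t_{\mathbb P}(z)$ for the set of samples that agree with $z$ outside a union of at most $t$ patch regions.

**Theorem 3** (Certification with $N$ patches). *Let $a,t\ge0$ be integers with $a+t\le N$.*

1. *If $A\in\mathbb M^a$ and $\hat x\odot A$ is $(N+t)$-stable, then $g_N$ equals $f(\hat x\odot A)$ throughout $\mathbb A^t_{\mathbb P}(\hat x)$.*
2. *If $x$ is $(N+a+t)$-stable, then every $x'\in\mathbb A^a_{\mathbb P}(x)$ meets the hypothesis of part 1 for some $A$, and $g_N(x')=g_N(x)=f(x)$.*

*Proof.* For part 1, put $y=f(\hat x\odot A)$ and let $z\in\mathbb A^t_{\mathbb P}(\hat x)$. Covering each patch by a mask gives $M\in\mathbb M^t$ with $z\odot M=\hat x\odot M$. Then $C=A\odot M$ lies in $\mathbb M^N$, and

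$$
f(z\odot C\odot U)=f\big((\hat x\odot A)\odot(M\odot U)\big)=y\qquad\text{for all }U\in\mathbb M^N.
$$

So $z\odot C$ is $N$-stable, and the search succeeds with some $B\in\mathbb M^N$. Hence $g_N(z)=f(z\odot B)=f(z\odot B\odot C)=y$.

For part 2, cover the patches of $x'$ to obtain $A\in\mathbb M^a$ with $x'\odot A=x\odot A$. This sample is $(N+t)$-stable and has label $f(x)$. Part 1 gives $g_N(x')=f(x)$, and this includes the case $x'=x$. ∎

Taking $t=1$ and $a=N-1$ gives the proposed conditions: $(N+1)$-stability after at most $N-1$ masks for certification, and $2N$-stability for the round trip. For $N=2$, these are Theorems 1 and 2.

The certificate cannot be extended to mutants of order $N$. Take at least $N+1$ pixels, with all single-pixel patches and masks. Let $f(z)=1$ if some pixel of $z$ equals $2$, and $f(z)=0$ otherwise. A sample with exactly $N$ such pixels has an $N$th-order mutant that is stable to every order, and $g_N$ gives the sample label $0$. A neighbor with $N+1$ such pixels is $N$-stable and receives label $1$.
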